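\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\go}{\rightsquigarrow}
\newcommand{\both}{\leftrightsquigarrow}
\renewcommand{\epsilon}{\varepsilon}

\title{Arbitrarily weak non-reciprocity melts\\ spread-out spin glasses at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study infinitely many agents on a random graph over $\Z^d$, $d\geq2$, who try to agree with their friends and to disagree with their enemies. If feelings are reciprocal, zero-temperature Glauber dynamics without flips at ties fixates. We show that on sufficiently spread-out graphs any positive asymmetry, however small, sets nearly all agents in perpetual motion. The couplings are either centered signs of unbounded range, or centered Gaussians of finite or unbounded range. Outside a set of density at most $e^{-cK}$, where $K$ is the mean degree and $c$ does not depend on the asymmetry, every finite pattern of actions is played for a positive fraction of the time. This holds for all strategies whose frequency of losses tends to zero. In the Gaussian case, reversing one suitably chosen coupling of a symmetric environment has the same effect. The method also shows that $\kappa\sqrt N$ coin-tossing agents make the zero-temperature dynamics of the $\pm1$ Sherrington--Kirkpatrick model irreducible, with high probability, if $\kappa>h_*\approx0.3513$. By a result of Minzer, Sah and Sawhney, which rests on a numerically verified assumption, this constant is optimal.
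\end{abstract}

\section{Introduction}
This paper asks whether fixation in a large frustrated population survives a small failure of reciprocity, and shows that on spread-out graphs it does not. We first describe the question in the language of games and then in that of physics. The precise statements are Theorems \ref{thm:main}, \ref{thm:defect} and \ref{thm:sk}.

E.~De Santis and C.~Marinelli \cite{DM} consider agents on a long-range random graph over $\Z^2$. Agent $x$ has a feeling $j(x,y)=\pm1$ towards each agent $y$ linked to him, and at Poisson times he chooses an action $\sigma_x=\pm1$. He loses if $\sum_y j(x,y)\sigma_x\sigma_y<0$. They give a strategy with which an agent stops losing after a finite time, whether or not $j$ is symmetric. Their fixation theorem, on the other hand, is stated for symmetric $j$ only, and they note that asymmetry can produce counterexamples. A small group of agents can indeed chase each other forever. No real population is exactly reciprocal, so one wants to know whether this damage stays local. If a fraction $\epsilon$ of the links is not reciprocated, does the proportion of agents who never settle tend to zero with $\epsilon$?

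We prove that it does not, when friends and enemies are equally likely and the graph is sufficiently spread out. For every $\epsilon>0$, all agents outside a set of density at most $e^{-cK}$ change their action at a positive rate. Here $K$ is the mean degree, which is large but fixed. Moreover, every finite group of these agents plays each of its joint actions for a positive fraction of the time. No initial condition and no choice of strategies can prevent this, unless some agents accept losses at a positive rate. The result covers the graphs of \cite{DM} with link probabilities $\min\{1,C\|x-y\|_1^{-9}\}$ and $C$ large. Frustration is needed: if all reciprocated links are friendly, a consensus is disturbed only on a set of density $O(\epsilon)$.

In physical terms, we study a spin glass of Kac type with weakly asymmetric couplings at zero temperature. For symmetric couplings, S.~Nanda, C.~M.~Newman and D.~L.~Stein \cite{NNS} showed that each spin makes finitely many energy-lowering flips. Flips at ties, studied by A.~Gandolfi, C.~M.~Newman and D.~L.~Stein \cite{GNS}, play no role here. A.~Crisanti and H.~Sompolinsky \cite{CS} found that any asymmetry removes the spin glass phase of the spherical mean-field model at positive temperature. For discrete spins, the review of M.~Fruchart and V.~Vitelli \cite{FV} records the belief that a finite amount of asymmetry is needed to destroy glassiness, citing \cite{IM,GBB}. E.~Marinari and D.~A.~Stariolo \cite{MS} saw little effect of a small asymmetry in simulations in four dimensions. Recently N.~Grodzinski, R.~L.~Jack and S.~A.~M.~Loos \cite{GJL} observed numerically that non-reciprocal bonds keep a planar ferromagnet active at zero temperature, and asked when they destabilize glassy order in finite dimensions. We know of no earlier rigorous result on the effect of weak asymmetry on the bulk of a finite-dimensional spin glass.

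Our theorem applies also to Gaussian couplings $J^{\rm sym}+\epsilon J^{\rm anti}$, and then the range may be finite. In that model one reversed coupling, suitably placed, already melts the infinite system. The mechanism uses very rare sequences of updates, so it does not conflict with the simulations. We make no claim about positive temperature or about nearest-neighbor models.

Let us also place the results within the theory of games. C.~Daskalakis, A.~G.~Dimakis and E.~Mossel \cite{DDM} showed that local copies of matching pennies rule out pure equilibria in random games on sparse graphs. This says nothing about the agents far from those copies. O.~Candogan, A.~Ozdaglar and P.~A.~Parrilo \cite{COP} showed that in finite games close to potential games the dynamics approaches a set of approximate equilibria. In our infinite game, a perturbation of a potential game lets nearly all agents visit all of their local profiles. T.~Johnston, M.~Savery, A.~Scott and B.~Tarbush \cite{JSST} proved strong connectivity properties of best-response graphs when preferences are drawn uniformly at random. Our last theorem gives a connectivity threshold for a game with symmetric pair interactions, the Sherrington--Kirkpatrick model with some erratic players. The threshold is the maximal stability constant of \cite{TA,MSS,DGZ}.

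The proof rests on one observation. With random signs, in \emph{every} configuration almost all agents of a block feel a field much smaller than their degree. Such an agent can be turned by first turning a few of his supporters in an adjacent block, and the supporters can then be put back. Control thus passes from block to block without any loss. Undoing auxiliary moves is an idea from reversible computation \cite{Bennett} and from the East model \cite{CDG}. Growth from a rare seed is familiar from bootstrap percolation \cite{AL}.

Section \ref{sec:model} defines the model, and Section \ref{sec:energy} records what energy arguments give. Section \ref{sec:main} proves the main theorem. Section \ref{sec:defect} treats a finite defect, and Section \ref{sec:sk} the complete graph.

\section{Model and problem formulation}\label{sec:model}
Let $d\geq2$, let $|\cdot|$ be the supremum norm on $\Z^d$, and let $O$ be the origin. For $\sigma\in S=\{-1,+1\}^{\Z^d}$ we write $\sigma^x$ for $\sigma$ with the spin at $x$ reversed, and $\sigma_\Lambda$ for its restriction to $\Lambda$.

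Let $p:\Z^d\setminus\{O\}\to[0,1]$ be even. Each pair $\{x,y\}$ is an edge with probability $p(x-y)$, and $K=\sum_xp(x)$ is the mean degree. We set $j(x,y)=0$ if $\{x,y\}$ is not an edge, and $j(x,x)=0$. On an edge the couplings follow one of two laws, with asymmetry $\epsilon\in[0,1]$.
\begin{itemize}
\item \emph{Sign model.} $j(x,y)$ is a uniform sign. With probability $\epsilon$ we set $j(y,x)=-j(x,y)$, and otherwise $j(y,x)=j(x,y)$.
\item \emph{Gaussian model.} $j(x,y)=G+\epsilon G'$ and $j(y,x)=G-\epsilon G'$, where $G,G'$ are independent standard normal variables.
\end{itemize}
Different pairs $\{x,y\}$ are independent. The family $j$ is called the environment.

\smallskip\noindent
\textbf{Standing assumption.} For some $s>d$, $\lambda\in(0,1]$ and some integer $R\geq1$,
\begin{equation}\label{eq:standing}
p(x)\geq\lambda\quad\text{if }0<|x|\leq2R,\qquad
p(x)\leq\lambda^{-1}(R/|x|)^s\quad\text{for all }x\neq O.
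\end{equation}
In the sign model we assume in addition that $p(x)>0$ for all $x\neq O$.
\smallskip

We regard $d,s,\lambda$ as fixed, so that $K$ is of order $R^d$. ``Sufficiently spread out'' means that $R$ is large. For $d=2$ and $C\geq1$, the function $p(x)=\min\{1,C\|x\|_1^{-9}\}$ satisfies the assumption with $s=9$, $\lambda=8^{-9}$ and $R=\lceil C^{1/9}\rceil$. In the Gaussian model one may also link exactly the pairs at distance at most $2R$.

The field at $x$ is $f_x(\sigma)=\sum_yj(x,y)\sigma_y$. Agent $x$ is \emph{dissatisfied} if $\sigma_xf_x(\sigma)<0$, and then the passage from $\sigma$ to $\sigma^x$ is an \emph{improving move}. Agent $y$ \emph{supports} $x$ if $j(x,y)\sigma_x\sigma_y>0$.

The agents carry independent Poisson clocks of rate one. Let $(\mathcal F_t)$ be a filtration to which the clocks are adapted, such that $j$ is $\mathcal F_0$-measurable and the increments of the clocks after time $t$ are independent of $\mathcal F_t$. A \emph{play} is an adapted right-continuous process $\sigma(t)\in S$ in which $\sigma_x(t)$ changes only when the clock of $x$ rings. Agent $x$ \emph{loses} at a ring of his clock if he is dissatisfied just after his decision. A play has \emph{vanishing losses} if, almost surely, each agent loses $o(t)$ times up to time $t$.

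The initial configuration and the rule at ties are arbitrary. Agents may know the environment, see the whole past and share randomness. Any strategies that eliminate losses in the sense of \cite{DM} give a play with vanishing losses. So does \emph{Glauber dynamics}, in which an agent whose clock rings flips if and only if he is dissatisfied. Since $K<\infty$, the usual graphical construction defines this dynamics.

The problem is to decide whether, for small $\epsilon$, some play with vanishing losses lets most agents fixate, that is, flip only finitely often.

\section{Energy estimates}\label{sec:energy}
The two propositions of this section serve for comparison and are not used in later proofs. The first adds an error term to the argument of \cite{NNS}.

\begin{prop}\label{prop:energy}
Start Glauber dynamics from independent uniform spins, independent of $j$. Let $W(t)$ be the sum of the values of $|f_O|$ at the flips of $O$ up to time $t$. Then
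\[
\E W(t)\leq K/2+\epsilon Kt .
\]
In particular, if $\epsilon=0$ then almost surely every agent fixates.
\end{prop}
\begin{proof}
Put $\bar\jmath(x,y)=(j(x,y)+j(y,x))/2$ and $a=\sum_y|j(O,y)-\bar\jmath(O,y)|$, so that $\E a\leq\epsilon K$. The function $e(t)=\E\sum_y\bar\jmath(O,y)\sigma_O(t)\sigma_y(t)$ takes values in $[-K,K]$. A flip of $O$ raises the sum by at least $2|f_O|-2a$. By translation invariance and the symmetry of $\bar\jmath$, the flips of the other agents contribute the same expected amount as those of $O$. The number of flips of $O$ is at most the number of its rings, which is independent of $a$. Hence
\[
2K\geq e(t)-e(0)\geq4\E W(t)-4\epsilon Kt .
\]
The last assertion follows because, given $j$, the field $f_O$ takes finitely many values and is nonzero at each flip.
\end{proof}

The second uses an edge count of the kind behind S.~Morris's bound on contagion thresholds \cite{Morris}.

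\begin{prop}\label{prop:friends}
In the sign model, change the couplings of every reciprocated edge to $+1$, and start Glauber dynamics with all spins $+1$. The probability that $O$ ever flips is at most $\epsilon K(K+2)$.
\end{prop}
\begin{proof}
Let $A$ be the set of agents who ever flip, and $D$ the set of endpoints of unreciprocated edges. Along each edge inside $A$, send a unit of mass from the endpoint that flips first to the other one. When an agent of $A\setminus D$ first flips, a strict majority of his neighbors have already flipped, so his net receipt is at least one. By translation invariance the expected net receipt of $O$ is zero. Therefore
\[
\P(O\in A\setminus D)\leq\E[\deg(O);\,O\in D]\leq\epsilon K(K+1).
\]
Finally, $\P(O\in D)\leq\epsilon K$.
\end{proof}

\section{Recurrence of all patterns}\label{sec:main}
Both bounds above are continuous at $\epsilon=0$. In the frustrated models the proportion of agents who fixate is not.

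\begin{thm}\label{thm:main}
There are $R_0$ and $c>0$, depending only on $d,s,\lambda$, such that the following holds in both models, for every $R\geq R_0$ and every $\epsilon\in(0,1]$. There is a set $M\subset\Z^d$, determined by the environment, with these properties.
\begin{enumerate}
\item[(i)] Almost surely, $M$ has density at least $1-e^{-cK}$, and all nearest-neighbor components of $\Z^d\setminus M$ are finite.
\item[(ii)] In every play with vanishing losses, almost surely,
\begin{equation}\label{eq:recur}
\liminf_{t\to\infty}\frac1t\int_0^t 1\{\sigma_\Lambda(u)=\eta\}\,du>0
\end{equation}
for all finite $\Lambda\subset M$ and all $\eta\in\{-1,+1\}^\Lambda$. Moreover, for each $x\in M$ the number of flips of $x$ up to time $t$, divided by $t$, has positive lower limit.
\end{enumerate}
\end{thm}

The proof needs some preparation. We first construct $M$, then show that control spreads through it from a finite source, and then find a source. Throughout, $R$ is large in terms of $d,s,\lambda$ only.

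\subsection*{Good blocks}
The \emph{blocks} are the sets $B_i=Ri+\{0,\dots,R-1\}^d$, $i\in\Z^d$. Each has $n=R^d$ sites. Two blocks are adjacent if their indices are nearest neighbors. Put $\theta=\lambda/12$. By \eqref{eq:standing} there is an integer $L\geq1$, independent of $R$, such that
\[
\sum_{|x|>LR}p(x)\leq\theta n/10 .
\]
The \emph{region} $B_i^+$ is the union of the $\nu=(2L+1)^d$ blocks $B_k$ with $|k-i|\leq L$. Put $m=\lceil16\nu(\nu+2)/\theta^2\rceil$. Since $m$ does not depend on $R$, we may assume
\begin{equation}\label{eq:large}
\theta\sqrt n>2\nu m .
\end{equation}
In particular $2\sqrt n\leq\theta n$. A block $B$ is \emph{good} if
\begin{enumerate}
\item[(G1)] $|j(x,y)|\leq\sqrt n$ for all $x\in B$ and all $y$;
\item[(G2)] $\sum_{y\in B'}|j(x,y)|\geq6\theta n$ for all $x\in B$ and all blocks $B'$ adjacent to $B$;
\item[(G3)] $\sum_{y\notin B^+}|j(x,y)|\leq\theta n$ for all $x\in B$;
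\item[(G4)] for every $v\in\{-1,0,1\}^{B^+}$, at most $m$ sites $x\in B$ have $\big|\sum_{y\in B^+}j(x,y)v_y\big|>\theta n$.
\end{enumerate}
Otherwise it is \emph{bad}. Frustration enters through (G4).

\begin{lemma}\label{lem:good}
A block is bad with probability at most $e^{-c_1n}$, where $c_1=c_1(d,s,\lambda)>0$. This holds for all $\epsilon\in[0,1]$.
\end{lemma}
\begin{proof}
Fix $x\in B$. Condition (G1) fails at $x$ with probability at most $2Ke^{-n/4}$. The sum in (G2) has $n$ independent nonnegative terms, each with mean at least $\lambda\sqrt{2/\pi}\geq9\theta$ and second moment at most $2$. It is therefore below $6\theta n$ with probability at most $e^{-9\theta^2n/4}$. Since $\E e^{|j(x,y)|}\leq1+5p(x-y)$, condition (G3) fails at $x$ with probability at most $e^{-\theta n/2}$.

If (G4) fails, there are $v$ and $u\in\{-1,0,1\}^B$, with exactly $m$ nonzero entries in $u$, such that
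\[
\sum_{x,y}u_xj(x,y)v_y>m\theta n .
\]
Fix $u,v$ and group the sum by unordered pairs. This gives at most $m\nu n$ independent terms $X$, and in both models each satisfies $\E e^{tX}\leq e^{2t^2}$. The inequality thus has probability at most $\exp(-m\theta^2n/(8\nu))\leq e^{-2(\nu+2)n}$. There are at most $3^{(\nu+1)n}$ choices of $(u,v)$. A union bound finishes the proof.
\end{proof}

Long edges make the blocks dependent at all distances. We handle this with Finner's inequality \cite{Finner}: if finitely many events $A_i$ are determined by independent variables, and each variable is used by at most $k$ of the events, then
\begin{equation}\label{eq:finner}
\P\Big(\bigcap_iA_i\Big)\leq\prod_i\P(A_i)^{1/k}.
\end{equation}
Whether $B$ is good depends only on the rows $j(x,\cdot)$ with $x\in B$. Each pair $\{x,y\}$ is therefore used by at most two blocks.

We also use the standard Peierls estimate, in the following form. Suppose that sites of $\Z^d$, $d\geq2$, are marked at random, and that each finite set $\Gamma$ is entirely marked with probability at most $\delta^{|\Gamma|}$, where $\delta\leq\delta_0(d)$. Then almost surely the unmarked sites have a unique component $\mathcal C$ whose complement has only finite components, and $\P(O\notin\mathcal C)\leq C(d)\delta$. This follows by counting the $*$-connected sets that contain or surround a site, since the outer $*$-boundary of a finite $*$-connected set is connected (see \cite{Timar}).

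Mark $i$ if $B_i^+$ contains a bad block. By Lemma \ref{lem:good} and \eqref{eq:finner}, the Peierls estimate applies with $\delta=(\nu e^{-c_1n})^{1/(2\nu)}$. We define
\[
M=\bigcup_{i\in\mathcal C}B_i .
\]
Since $K$ is of order $n$, part (i) of Theorem \ref{thm:main} follows from the ergodic theorem. It holds also for $\epsilon=0$.

Let $\mathcal K$ be the connected component of good blocks that contains the blocks of $M$. If $B\subset M$, all blocks of $B^+$ belong to $\mathcal K$. Every infinite connected family of good blocks meets $M$, and so is contained in $\mathcal K$.

Let $e_1=(1,0,\dots,0)$, and let $A_0$ be the event that $B_{e_1}$ belongs to an infinite connected family of good blocks inside the half-space $H=\{x:x_1\geq R\}$. This event depends only on pairs with an endpoint in $H$, and
\begin{equation}\label{eq:half}
\P(A_0)\geq3/4 .
\end{equation}
To see this, mark $i$ when the block with index $(|i_1|+1,i_2,\dots,i_d)$ is bad, and apply \eqref{eq:finner} with $k=4$ and the Peierls estimate.

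\subsection*{Propagation of control}
The arguments of this subsection are deterministic. Fix an environment and a finite set $Z\subset\Z^d$, whose spins we shall not try to restore. For configurations $\sigma,\tau$ on $\Z^d\setminus Z$, write $\sigma\go\tau$ if every extension of $\sigma$ to $\Z^d$ can be brought to some extension of $\tau$ by finitely many improving moves. This relation is reflexive and transitive. Write $\sigma\both\tau$ if it holds in both directions.

Call $y$ a \emph{helper} of $x$ at $\eta$ if $y$ supports $x$ in $\eta$ and
\[
\eta\go\eta^y,\qquad(\eta^y)^x\go\eta^x .
\]
The next lemma holds for any reflexive and transitive relation.

\begin{lemma}\label{lem:lever}
Let $\eta_0=\sigma$ and $\eta_i=(\eta_{i-1})^{y_i}$ for $1\leq i\leq k$, where $y_i$ is a helper of $x$ at $\eta_{i-1}$. If $\eta_k\go\eta_k^x$, then $\sigma\go\sigma^x$.
\end{lemma}
\begin{proof}
We have $\eta_0\go\eta_1\go\cdots\go\eta_k\go\eta_k^x\go\eta_{k-1}^x\go\cdots\go\eta_0^x$.
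\end{proof}

A block $B$ is \emph{thawed} if, for every $\sigma$, we have $\sigma\both\sigma^x$ for all but at most $m$ sites $x\in B\setminus Z$. The exceptional sites may depend on $\sigma$. We call $Z$ an \emph{engine} if
\begin{enumerate}
\item[(E1)] $Z$ meets no good block, and each region contains at most two sites of $Z$;
\item[(E2)] some block adjacent to a block of $\mathcal K$ is thawed.
\end{enumerate}

\begin{lemma}\label{lem:step}
Assume (E1). Let $B$ be good and $x\in B$. Let $W\subset B^+$ be a union of thawed blocks, one of which is adjacent to $B$. If
\begin{equation}\label{eq:soft}
\Big|\sum_{y\in B^+\setminus(W\cup Z)}j(x,y)\sigma_y\Big|\leq\theta n,
\end{equation}
then $\sigma\both\sigma^x$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:soft} does not involve $\sigma_x$, so it suffices to prove $\sigma\go\sigma^x$. Put $U=W\setminus(Z\cup\{x\})$. Let $\eta$ agree with $\sigma$ outside $U$, and put
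\[
q(\eta)=\sum_{y\in B^+\setminus Z}j(x,y)\eta_x\eta_y .
\]
By (G1), (G3) and (E1), the couplings of $x$ omitted from this sum have total absolute value at most $\theta n+2\sqrt n\leq2\theta n$. So if $q(\eta)<-2\theta n$, then $x$ is dissatisfied whatever the spins in $Z$, and $\eta\go\eta^x$.

Suppose instead that $q(\eta)\geq-2\theta n$. Let $P$ be the sum of $|j(x,y)|$ over the supporters $y\in U$ of $x$ in $\eta$. We have $\sum_{y\in U}|j(x,y)|\geq6\theta n-2\sqrt n\geq5\theta n$ by (G2). Together with \eqref{eq:soft} this gives
\[
-2\theta n\leq q(\eta)\leq(2P-5\theta n)+\theta n,
\]
so $P\geq\theta n$. By (G1) and \eqref{eq:large}, $x$ has more than $2\nu m$ supporters in $U$. The set $W$ consists of at most $\nu$ thawed blocks. Applying the definition at $\eta$ and at $\eta^x$, we see that all but $2\nu m$ sites $y\in U$ satisfy both $\eta\both\eta^y$ and $\eta^x\both(\eta^x)^y$. Hence $x$ has a helper in $U$ at $\eta$.

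Start from $\sigma$ and flip a helper in $U$ as long as $q\geq-2\theta n$. Each flip lowers the number of supporters of $x$ in $U$, so the procedure stops. Lemma \ref{lem:lever} now applies.
\end{proof}

\begin{prop}\label{prop:control}
If $Z$ is an engine, then $M\cap Z=\emptyset$, and $\sigma\go\sigma^x$ for every $\sigma$ and every $x\in M$.
\end{prop}
\begin{proof}
The first assertion follows from (E1). Let $B$ be a good block adjacent to a thawed block $B'$, and fix $\sigma$. Apply (G4) to the vector equal to $\sigma$ on $B^+\setminus(B'\cup Z)$ and to zero elsewhere. All but $m$ sites $x\in B$ then satisfy \eqref{eq:soft} with $W=B'$. By Lemma \ref{lem:step}, $B$ is thawed. By (E2) and induction on the distance, all blocks of $\mathcal K$ are thawed.

If $x\in B\subset M$, we may therefore take $W=B^+$ in Lemma \ref{lem:step}. The sum in \eqref{eq:soft} is then empty.
\end{proof}

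\subsection*{Engines}
This is the only step that uses asymmetry.

\begin{lemma}\label{lem:engine}
If $\epsilon>0$, an engine exists almost surely.
\end{lemma}
\begin{proof}
Write $B_0$ for the block containing $O$. In each model we choose finitely many \emph{special} pairs, with both endpoints outside $H$. We then define an event $A_1$, depending only on the other pairs, with $\P(A_1)\geq3/4$, and an event $A_2$, depending only on the special pairs, with $\P(A_2)>0$. By \eqref{eq:half} and independence, $A_0\cap A_1\cap A_2$ has positive probability. By ergodicity, one of its translates by $R\Z^d$ occurs almost surely. On $A_0$ the block $B_0$ is adjacent to $B_{e_1}\in\mathcal K$. It is thus enough to find, on $A_1\cap A_2$, a set $Z$ that satisfies (E1) and
\begin{equation}\label{eq:root}
\sigma\go\sigma^b\qquad\text{for all $\sigma$ and all }b\in B_0\setminus Z .
\end{equation}

\emph{Gaussian model.} Let $Z=\{u,v\}$ consist of two sites of $B_0$. The special pairs are $\{u,b\}$ for $b\in B_0\setminus\{u\}$. Let $A_1$ be the event that, for each $b\in B_0$, the sum of $|j(b,y)|$ over the non-special pairs $\{b,y\}$ is at most $D$. We choose $D\geq1$ so large that $\P(A_1)\geq3/4$. Let $A_2$ be the event that
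\begin{equation}\label{eq:gauss}
j(u,v)>2nD,\qquad j(v,u)<-2nD,
\end{equation}
and that $j(b,u),j(u,b)\in(D,2D)$ for all $b\in B_0\setminus Z$. It has positive probability because $\epsilon>0$.

On $A_1\cap A_2$ the block $B_0$ violates (G1), so (E1) holds. In every configuration,
\[
\sgn f_u=\sigma_v,\qquad\sgn f_v=-\sigma_u,\qquad\sgn f_b=\sigma_u\quad(b\in B_0\setminus Z).
\]
We can always reverse $u$, after moving $v$ if he is dissatisfied. Hence we can arrange $\sigma_u=-\sigma_b$ and then flip $b$. This proves \eqref{eq:root}.

\emph{Sign model.} Here no single coupling can dominate a field, and we need a larger device. Let $N$ be odd and large in terms of $n$ and $K$. Let $Z$ consist of sites $x_1,\dots,x_N$ and $y_r$, $r\in\{-1,+1\}^N$, placed outside $H\cup B_0$ at mutual distances greater than $(2L+1)R$. The special pairs are $\{x_i,y_r\}$ and $\{x_i,b\}$, $b\in B_0$. Let $A_2$ be the event that, for all $i$, $r$ and $b\in B_0$,
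\begin{equation}\label{eq:sign}
j(y_r,x_i)=r_i,\qquad j(x_i,y_r)=-r_i,\qquad j(b,x_i)=1 .
\end{equation}
It has positive probability because $\epsilon>0$ and $p>0$ everywhere.

Let $e(z)$ be the number of non-special edges at $z$. Let $A_1$ be the event that $e(b)<N/2$ for all $b\in B_0$, that $e(x_i)\leq N^2$ for all $i$, and that $e(y_r)<N^{1/4}$ for all but a fraction $N^{-1/8}$ of the indices $r$. By Markov's inequality it fails with probability at most $(2n+1)K/N+KN^{-1/8}\leq1/4$.

Assume $A_1\cap A_2$. Each region contains at most one site of $Z$. Each site of $Z$ has at least $N>\theta n$ neighbors in $Z$, so its block violates (G3). Thus (E1) holds.

Take any configuration, and let $\xi_i$ be the spin at $x_i$. Go once through the agents $y_r$, flipping each one if he is dissatisfied when his turn comes. Let $\gamma(r)$ be the resulting spin at $y_r$. Then $\gamma(r)=\sgn\langle r,\xi\rangle$, unless $e(y_r)\geq N^{1/4}$ or $|\langle r,\xi\rangle|<N^{1/4}$. These exceptions make up a fraction at most $\alpha_N$ of all $r$, where $\alpha_N\to0$ does not depend on $\xi$.

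Write $\mathbf E$ for the uniform average over $r$. By symmetry and the central limit theorem,
\[
\mathbf E\big[r_i\sgn\langle r,\xi\rangle\big]=\mu\xi_i,\qquad
\mu=\frac1N\mathbf E|r_1+\dots+r_N|\geq\frac1{2\sqrt N}.
\]
The coordinates $r_i$ are orthonormal, so Bessel's inequality gives
\[
\sum_i\big(\mathbf E[r_i\gamma(r)]-\mu\xi_i\big)^2\leq4\alpha_N .
\]
Hence $\xi_i\mathbf E[r_i\gamma(r)]\geq\mu/2$ for all but $64\alpha_NN\leq N/4$ indices $i$. Whenever this inequality holds,
\[
\xi_if_{x_i}\leq-2^{N-1}\mu+n+N^2<0 .
\]
We have shown that, from any configuration, improving moves of the $y_r$ make all but $N/4$ of the $x_i$ dissatisfied.

Now fix $b\in B_0$. If more than $N/4$ of the $x_i$ have spin $\sigma_b$, we can make one of these dissatisfied and flip it. Repeating this, we reach $\sigma_b\sum_i\xi_i\leq-N/2$ by moves inside $Z$. Since $e(b)<N/2$, agent $b$ is then dissatisfied. This proves \eqref{eq:root}.
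\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to prove (ii). There are countably many pairs $(\Lambda,\eta)$, so we fix one and work on the event that $\Lambda\subset M$ and an engine exists.

By Proposition \ref{prop:control}, each $\sigma\in S$ can be brought to the pattern $\eta$ on $\Lambda$ by a finite sequence of improving moves. Let $w(\sigma)$ be the first list of sites that does this, in a fixed enumeration of all finite lists. The graph is locally finite, so a list that works for $\sigma$ works in a neighborhood of $\sigma$. Since $S$ is compact, $w$ takes finitely many values. Let $\ell$ be their maximal length. Let $W$ be the finite set consisting of $\Lambda$, the sites in these lists, and their neighbors. Both $\ell$ and $W$ are $\mathcal F_0$-measurable.

For an integer $k\geq0$, let $C_k$ be the event that the rings in $W$ during $(k,k+\frac12]$ are exactly those of the list $w(\sigma(k))$, in that order, and that no clock in $W$ rings during $(k+\frac12,k+1]$. Then
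\[
\P(C_k\mid\mathcal F_k)\geq\rho:=e^{-|W|}\,2^{-\ell}/\ell!\,>0 .
\]
By the strong law for bounded martingale differences, the set of $k$ for which $C_k$ occurs has lower density at least $\rho$. The set of $k$ for which an agent of $W$ loses during $(k,k+1]$ has density zero.

Suppose that $C_k$ occurs and that no agent of $W$ loses during $(k,k+1]$. By induction along the list, each agent in it is dissatisfied when his clock rings, and he must flip because he does not lose. Hence $\sigma_\Lambda=\eta$ throughout $[k+\frac12,k+1]$, and the lower limit in \eqref{eq:recur} is at least $\rho/2$.

For the last assertion, repeat the argument with $\Lambda=\{x\}$, taking $-\sigma_x(k)$ as the target at time $k$.
\end{proof}

\begin{rmk}
An exceptional set cannot be avoided. In the Gaussian model, consider two aligned agents whose mutual couplings are positive and outweigh all their other couplings. Under Glauber dynamics they never flip, and such pairs occur with positive density. In the sign model a large clique of friends with few other edges plays the same role.
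\end{rmk}

\begin{rmk}
The motion is slow. In the sign model, Proposition \ref{prop:energy} bounds the long-run mean flip rate of Glauber dynamics by $\epsilon K$. So the amount of activity tends to zero with $\epsilon$, while the density of agents who take part in it stays above $1-e^{-cK}$.
\end{rmk}

\section{A finite defect}\label{sec:defect}
The proof of Theorem \ref{thm:main} uses only one engine. It follows that a finite change of a symmetric environment is enough.

\begin{thm}\label{thm:defect}
Let $R\geq R_0$ and $\epsilon=0$. Let $M$ be the set constructed in Section \ref{sec:main}, which satisfies part (i) of Theorem \ref{thm:main}. Almost surely there is a finite set $Q$ of ordered pairs, determined by the environment, with the following property. If $j(x,y)$ is replaced by $-j(x,y)$ for each $(x,y)\in Q$, then part (ii) of Theorem \ref{thm:main} holds in the new environment. In the Gaussian model $Q$ consists of a single pair.
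\end{thm}
\begin{proof}
Define $A_0,A_1,A_2$ as in Lemma \ref{lem:engine}, with one change. In \eqref{eq:gauss} require $j(v,u)>2nD$, and in \eqref{eq:sign} require $j(x_i,y_r)=r_i$. Then $A_2$ has positive probability for $\epsilon=0$, so some translate of $A_0\cap A_1\cap A_2$ occurs almost surely. Take the first one in a fixed enumeration.

Let $Q$ be the corresponding translate of $\{(v,u)\}$ in the Gaussian model, and of the set of all $(x_i,y_r)$ in the sign model. The reversal changes only rows indexed by $Z$, and the blocks that meet $Z$ are bad both before and after it. Hence the good blocks, $\mathcal K$ and $M$ do not change. After the reversal $Z$ is an engine, by the proof of Lemma \ref{lem:engine}. The proof of Theorem \ref{thm:main}(ii) now applies.
\end{proof}

\begin{rmk}
By Proposition \ref{prop:energy}, every agent fixates under Glauber dynamics before the reversal. The position of $Q$ matters: we do not claim that reversing a typical coupling has this effect.
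\end{rmk}

\section{Erratic agents on the complete graph}\label{sec:sk}
On the complete graph the same method determines how many irrational players are needed to make every profile recurrent. Take a set $V$ of $N$ agents and a set $Z$ of $\lfloor\kappa\sqrt N\rfloor$ further agents, where $\kappa>0$. All pairs are linked, and the couplings $j(x,y)=j(y,x)$ are independent uniform signs. The agents of $V$ follow Glauber dynamics. Those of $Z$ toss a fair coin at each ring.

Let $\Phi$ be the standard normal distribution function, and let $h_*\approx0.3513$ be the root of the strictly decreasing function
\begin{equation}\label{eq:hstar}
h\mapsto\log2+\sup_{\alpha\in\R}\big\{-\alpha^2/2+\log\Phi(\alpha-h)\big\}.
\end{equation}
``With high probability'' means with probability tending to one as $N\to\infty$.

\begin{thm}\label{thm:sk}
(i) If $\kappa>h_*$, then with high probability the dynamics is irreducible on $\{-1,+1\}^{V\cup Z}$.

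(ii) Grant Assumption 1.5 of \cite{MSS}, which is verified numerically in that paper. If $\kappa<h_*$, then with high probability there is a configuration from which no agent of $V$ ever flips.
\end{thm}

In this section configurations are elements of $\{-1,+1\}^V$, distances are Hamming distances, $J=(j(x,y))_{x,y\in V}$, and $f(\sigma)=J\sigma$. The erratic agents can take any values, so they can make $x\in V$ dissatisfied exactly when
\begin{equation}\label{eq:allowed}
\sigma_xf_x(\sigma)<|Z| .
\end{equation}
Write $\sigma\go\tau$ if $\tau$ can be reached from $\sigma$ by flips satisfying \eqref{eq:allowed}. Part (i) says that $\sigma\go\tau$ for all $\sigma,\tau$.

The first lemma is a first moment bound. For balanced configurations it is due to Y.~Dandi, D.~Gamarnik and L.~Zdeborov\'a \cite[Theorem 3]{DGZ}. We need it for all configurations, and include a proof.

\begin{lemma}\label{lem:first}
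For each $h>h_*$ there is $a>0$ such that, with high probability, every $\sigma$ has at least $aN$ sites $x$ with $\sigma_xf_x(\sigma)<h\sqrt N$.
\end{lemma}
\begin{proof}
The law of $(\sigma_xf_x(\sigma))_{x\in V}$ does not depend on $\sigma$. It suffices to show that the failure probability is $o(2^{-N})$ for the configuration $\one$ with all spins $+1$. Let $\phi:\R\to[\delta,1]$ be smooth, equal to $\delta$ on $(-\infty,h-\delta]$ and to $1$ on $[h,\infty)$. Put
\[
F=\prod_x\phi\big(f_x(\one)/\sqrt N\big).
\]
A single coupling $t$ enters two factors. As a function of $t$, the ratio $F(t)/F(0)$ is at least $\delta^2$, and its third derivative is uniformly $O(N^{-3/2})$. Replacing this coupling by a standard normal variable thus multiplies $\E F$ by $1+O(N^{-3/2})$. Replacing all couplings, one at a time, multiplies it by $e^{O(\sqrt N)}$.

With normal couplings, $f(\one)$ has the law of $(\sqrt{N-2}\,G_x+G_0)_{x\in V}$, where the $G$'s are independent standard normal variables. Conditioning on $G_0=\alpha\sqrt N$ and using Laplace's method, we get
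\[
\limsup_{N\to\infty}\frac1N\log\E F\leq\sup_\alpha\big\{-\alpha^2/2+\log\big(\delta+\Phi(\alpha-h+\delta)\big)\big\}.
\]
Since $h>h_*$, the right side is less than $-\log2$ for small $\delta$. On the failure event, $F\geq\delta^{aN}$. Markov's inequality gives the claim for small $a$.
\end{proof}

Fix $h_*<h<\kappa$. Call $\sigma$ \emph{$a$-rich} if at least $aN$ sites satisfy $|f_x(\sigma)|\leq h\sqrt N$. With high probability the operator norm of $J$ is at most $3\sqrt N$ \cite{FK}, and then
\begin{equation}\label{eq:norm}
\#\{x:|(Jv)_x|>u\}\leq9N\|v\|_2^2/u^2\qquad(v\in\R^V,\ u>0).
\end{equation}
The next two lemmas hold for every $J$ with $\|J\|\leq3\sqrt N$ and all large $N$. Their constants, including the lower bound on $N$, depend only on $a,h,\kappa$.

\begin{lemma}\label{lem:ball}
For each $a\in(0,1]$ there are $\delta(a)\in(0,1)$ and an integer $m(a)$ with the following property. If $\tau$ is within distance $\delta(a)N$ of an $a$-rich configuration, then $\tau\both\tau^x$ for all but $m(a)$ sites $x$.
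\end{lemma}
\begin{proof}
Let $\sigma$ be the rich configuration, $T=\{y:|f_y(\sigma)|\leq h\sqrt N\}$, and $b=(\kappa-h)/2$. Choose $\delta\leq a/16$ with $108\delta/b^2\leq a/8$. If $\eta$ is within distance $3\delta N$ of $\sigma$, then \eqref{eq:norm} with $v=\eta-\sigma$ shows that all but $aN/8$ sites $y\in T$ satisfy
\[
|f_y(\eta)|\leq(h+b)\sqrt N<|Z|-2 .
\]
Such a site is a helper at $\eta$ of every agent it supports.

By \eqref{eq:norm} again, all but $m(a)=\lceil18/\delta^2\rceil$ sites $x$ satisfy
\[
|f_x(\tau)|\leq\delta N,\qquad\Big|\sum_{y\in T}j(x,y)\tau_y\Big|\leq\delta N .
\]
Fix such an $x$. In each of $\tau$ and $\tau^x$ he has at least $(aN-1-\delta N)/2$ supporters in $T$. Start from either configuration and flip helpers of $x$ in $T$ until $x$ satisfies \eqref{eq:allowed}. Each flip lowers $\eta_xf_x(\eta)$ by $2$, so at most $\delta N$ flips are needed. Meanwhile we stay within distance $3\delta N$ of $\sigma$, and more than $aN/8$ supporters remain in $T$. A helper is therefore always available. Lemma \ref{lem:lever} gives $\tau\both\tau^x$.
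\end{proof}

\begin{lemma}\label{lem:path}
For each $a\in(0,1]$ there is an integer $m'$ with the following property. If $\sigma$ and $\sigma'$ are $a$-rich, then $\sigma\both\tau$ for some $\tau$ within distance $m'$ of $\sigma'$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set where $\sigma$ and $\sigma'$ differ. An ordering of $\Delta$ defines a shortest path from $\sigma$ to $\sigma'$. We claim that, for a suitable $m'$, some ordering has the following property: every $\tau$ within distance $m'$ of the path satisfies $\tau\both\tau^x$ for all but $m'$ sites $x$.

Put $\delta=\delta(a)$. If $|\Delta|\leq\delta N/2$, any ordering will do, by Lemma \ref{lem:ball}. Otherwise, order $\Delta$ by independent uniform labels in $[0,1]$. Let $\sigma^{(t)}$ be obtained from $\sigma$ by flipping the sites with label at most $t$.

Fix $t\in[\delta/4,1-\delta/4]$. The field $f_x(\sigma^{(t)})$ is a sum of independent bounded terms. Its variance is $4t(1-t)|\Delta\setminus\{x\}|$, which lies between $\delta^2N/8$ and $N$. By \eqref{eq:norm} with $v=(1-t)\sigma+t\sigma'$, its mean is at most $5\sqrt N$ in absolute value for at least half of the sites $x$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-h/2,h/2]$ and to $0$ outside $[-h,h]$. Put
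\[
Y(\eta)=\sum_x\psi\big(f_x(\eta)/\sqrt N\big).
\]
The Berry--Esseen theorem gives $\E Y(\sigma^{(t)})\geq2a'N$, where $a'>0$ depends only on $\delta$ and $h$. With $w_x=\psi'(f_x(\eta)/\sqrt N)$, Taylor's formula gives
\[
Y(\eta^y)-Y(\eta)=-2\eta_yN^{-1/2}(Jw)_y+O(1).
\]
Hence $\sum_y(Y(\eta^y)-Y(\eta))^2=O(N)$, uniformly in $\eta$. By the Efron--Stein inequality, $Y(\sigma^{(t)})$ has variance $O(N)$. So $\sigma^{(t)}$ is $a'$-rich with probability $1-O(1/N)$.

Divide $[\delta/4,1-\delta/4]$ into a bounded number of intervals of length at most $\delta(a')/4$. With positive probability three things happen together: $\sigma^{(t)}$ is $a'$-rich at all their endpoints, each of them contains at most $\delta(a')N/2$ labels, and each of $[0,\delta/4]$ and $[1-\delta/4,1]$ contains at most $\delta N/2$ labels. Every point of the path is then within distance $\delta(a')N/2$ of an $a'$-rich configuration, or within distance $\delta N/2$ of $\sigma$ or $\sigma'$. The claim follows from Lemma \ref{lem:ball}, with $m'=\max\{m(a),m(a')\}$.

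Now start from $\sigma$. As long as more than $m'$ sites of $\Delta$ are unflipped, look at the first $m'+1$ of them, and flip one that can be flipped in both directions. After $k$ steps the flipped sites lie among the first $k+m'$ sites of $\Delta$. The current configuration is thus within distance $m'$ of the path, and the claim makes the next step possible. We stop within distance $m'$ of $\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sk}]
(i) Any two of the variables $f_x(\one)/\sqrt N$ converge jointly to independent standard normal variables. By Chebyshev's inequality, $\one$ is $a$-rich with high probability if $a$ is small. By Hoeffding's inequality, $\max_x|f_x(\one)|\leq N^{2/3}$ with high probability. We assume these two events, the bound $\|J\|\leq3\sqrt N$, and the conclusion of Lemma \ref{lem:first} for both $J$ and $-J$, all with one value of $a$.

Let $\tau$ be within distance $m'$ of $\one$, and let $x$ be any site. Then $|f_x(\tau)|\leq2N^{2/3}$, so flipping at most $N^{2/3}+1$ supporters of $x$ makes \eqref{eq:allowed} hold at $x$. Until then $x$ has at least $(N-1)/2$ supporters. By Lemma \ref{lem:ball}, applied at the current configuration $\eta$ and at $\eta^x$, all but $2m(a)$ of them are helpers. Lemma \ref{lem:lever} gives $\tau\go\tau^x$. It follows that $\tau\both\one$ for all such $\tau$. By Lemma \ref{lem:path}, $\sigma\both\one$ for every $a$-rich $\sigma$.

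Finally, let $\sigma$ and $\tau$ be arbitrary. Starting from $\sigma$, flip sites with $\sigma_xf_x(\sigma)<0$ as long as possible. Each flip raises $\langle\sigma,J\sigma\rangle$, so we reach some $\sigma'$ with $\sigma'_xf_x(\sigma')\geq0$ for all $x$. By Lemma \ref{lem:first}, $\sigma'$ is $a$-rich.

Starting from $\tau$, flip instead sites with $\tau_xf_x(\tau)>0$ as long as possible. We reach some $\tau'$, which is $a$-rich by Lemma \ref{lem:first} for $-J$. The reverse of each of these flips satisfies \eqref{eq:allowed}. Altogether,
\[
\sigma\go\sigma'\go\one\go\tau'\go\tau .
\]

(ii) Under their Assumption 1.5, D.~Minzer, A.~Sah and M.~Sawhney \cite[Theorem 1.3]{MSS} prove the following for each $h<h_*$; in their notation $h_*=\sqrt2\,\gamma_{\rm crit}$. With high probability the random graph $G(N,1/2)$ has an equipartition in which every vertex has at least $h\sqrt N/2$ more neighbors in its own part than in the other.

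Apply this with $\kappa<h<h_*$ to the graph of pairs in $V$ with $j(x,y)=1$. Let $\sigma$ be $+1$ on one part and $-1$ on the other. Then $\sigma_xf_x(\sigma)\geq h\sqrt N>|Z|$ for all $x\in V$. No agent of $V$ can ever become dissatisfied.
\end{proof}

\begin{rmk}
The conclusion of Theorem \ref{thm:sk}(i) can be read as a property of the energy landscape alone. For $\kappa>h_*$, with high probability any configuration can be reached from any other by single flips, each of which raises the energy $-\frac12N^{-1/2}\langle\sigma,J\sigma\rangle$ by less than $2\kappa$.
\end{rmk}

\end{document}
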